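# Reweighting for regularized M-estimators of scatter beyond concavity: an exact convergence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Tyler (2026) compute penalized M-estimators of scatter by solving a sequence of reweighted normal problems. They prove convergence under every geodesically convex penalty when the loss is both concave and geodesically convex. We determine how far concavity can be relaxed. Suppose the logarithmic slope of the score function lies between $\alpha$ and $\beta$, where $0\le\alpha\le1$; their assumption is the case $(\alpha,\beta)=(0,1)$. We find a critical exponent $\beta^*(\alpha)$, defined by an explicit series, with $\beta^*(0)=1$ and $\beta^*(1)=(1+\sqrt5)/2$. If $\alpha>0$ and $\beta\le\beta^*(\alpha)$, the iterates approach the solution set under every lower semicontinuous geodesically convex penalty or constraint, provided the observations are non-zero and that set is non-empty and compact. If $\beta>\beta^*(\alpha)$, every geodesically convex loss with exponent $\beta$ at zero and $\alpha$ at infinity admits an attracting periodic orbit, for a suitable dimension, sample and orthogonally invariant, strictly geodesically convex penalty.

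**Keywords:** Geodesic convexity, M-estimation, Non-concave loss, Periodic orbit, Regularization, Reweighting algorithm.

## 1. Introduction and Motivation

An M-estimator of multivariate scatter is usually computed by weighting the observations according to their current Mahalanobis distances and forming a weighted covariance matrix. The classical theory of this iteration assumes that the weights decrease with distance, or equivalently that the loss is concave (Maronna, 1976; Kent and Tyler, 1991). The same assumption appears in the regularized iteration of Ollila and Tyler (2014). Recently, Yi and Tyler (2026) proposed following each reweighting by a penalized normal fit. For concave, geodesically convex (g-convex) losses, they showed that this algorithm converges under any g-convex penalty for which the solution set is non-empty and compact.

Concavity is not needed for the estimation problem to be g-convex (Zhang, Wiesel and Greco, 2013; Dümbgen and Tyler, 2016). It also excludes familiar models, such as the power exponential and generalized $t$ distributions (Arslan, 2004) with shape parameter above one. Without a penalty, the iteration does not need it either. Sra and Hosseini (2015) use contraction in the Thompson metric to cover weights whose logarithmic slope is less than one in absolute value. Cohen and Peng (2015) use a related contraction to compute Lewis weights. These arguments rest on the order-preserving dependence of a weighted covariance matrix on its weights, a property which a penalized fit need not have. To our knowledge, no convergence result for this algorithm covers non-concave losses together with general g-convex penalties.

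We measure a loss by the range $[\alpha,\beta]$ of the logarithmic slope of its score function. Concavity allows $\beta\le1$, while the unpenalized theory allows $\beta<2$. For each $0\le\alpha\le1$ we find the exact limit $\beta^*(\alpha)$ under general g-convex penalties. It lies strictly between one and two when $\alpha>0$. For convex losses, which correspond to $\alpha=1$, it is the golden ratio. For $\alpha=0$, the only case which admits bounded scores, it equals one, so on this scale the theorem of Yi and Tyler cannot be improved there.

Two ideas are borrowed from control theory and convex optimization. The first is to average optimality inequalities over past iterates, as in the multiplier method of Zames and Falb (1968); see also Lessard, Recht and Packard (2016). The second is to obtain a cycle by fitting a convex function to a periodic trajectory, which may be symmetrized over cyclic shifts (Goujaud, Dieuleveut and Taylor, 2023; Goujaud, Taylor and Dieuleveut, 2023). Seiler and Carrasco (2020) connect multipliers and cycles by duality. In those works a gradient is coupled to a linear system. Here it is coupled to a nonlinear weight function, and the main task is to find one averaging rule which works for all such functions up to the point where cycles appear.

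Section 2 reviews the algorithm and defines the critical exponent. Section 3 gives the convergence theorem, Section 4 the matching counterexamples, and Section 5 some concluding remarks. Facts on g-convexity are collected in Appendix A, and the proofs are in Appendix B.

## 2. Regularized M-estimators with non-concave losses

### 2.1. Review of the estimators and the algorithm

Let $x_1,\dots,x_n\in\mathbb R^p$ be centered observations, assumed throughout to be non-zero. Write $\operatorname{ave}$ for the average over $i=1,\dots,n$. A *loss* is a function $\rho$ on $(0,\infty)$ with a continuous positive derivative $u=\rho'$. Its score is $\psi(s)=su(s)$, and $\rho$ is called g-convex if $\psi$ is non-decreasing.

A *penalty* is a lower semicontinuous g-convex function $\Pi$ on the positive definite matrices, with values in $[0,\infty]$ and not identically infinite. The value $\infty$ allows us to include closed g-convex constraints. For $\eta>0$, let $\mathcal A_\rho$ be the set of minimizers of
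$$
L_\rho(\Sigma)=\operatorname{ave}\rho(x_i^{\mathrm T}\Sigma^{-1}x_i)+F(\Sigma),\qquad F(\Sigma)=\log\det\Sigma+\eta\Pi(\Sigma).
$$
The reweighting algorithm is
$$
\Sigma_{k+1}\in\operatorname*{arg\,min}_{\Sigma>0}\big[\operatorname{tr}\{\Sigma^{-1}M(\Sigma_k)\}+F(\Sigma)\big],\qquad
M(\Sigma)=\operatorname{ave}\{u(x_i^{\mathrm T}\Sigma^{-1}x_i)x_ix_i^{\mathrm T}\}. \tag{1}
$$
Suppose $\rho$ is concave and g-convex, $\Pi$ is finite, and $\mathcal A_\rho$ is non-empty and compact. Theorems 5 and 6 of Yi and Tyler (2026) then state that $L_\rho(\Sigma_k)$ is non-increasing and that $(\Sigma_k)$ has accumulation points, all of which lie in $\mathcal A_\rho$.

### 2.2. Growth exponents and the critical exponent

For $0\le\alpha\le\beta$, let $\mathcal C(\alpha,\beta)$ be the class of losses for which
$$
\psi(s)/s^{\alpha}\ \text{ is non-decreasing}\quad\text{and}\quad \psi(s)/s^{\beta}\ \text{ is non-increasing}.
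$$
For a differentiable score this means $\alpha\le s\psi'(s)/\psi(s)\le\beta$. The concave g-convex losses form $\mathcal C(0,1)$. The members of $\mathcal C(1,\beta)$ are convex.

For $0\le\alpha\le1<\beta$, put
$$
a=\beta-1,\qquad b=1-\alpha,\qquad r=a+b=\beta-\alpha .
$$
Then $\rho\in\mathcal C(\alpha,\beta)$ exactly when the difference quotients of $\phi(t)=\log u(e^t)$ lie in $[-b,a]$. For $\alpha>0$ define
$$
\mu_1=b,\qquad \mu_j=a\,r^{j-1}\prod_{i=1}^{j-2}\frac{1-b^i}{1-(r/\beta)b^i}\quad(j\ge2). \tag{2}
$$

**Lemma 1.** *For $0<\alpha\le1$, the equation $\sum_{j\ge1}\mu_j=1$ has exactly one root $\beta=\beta^*(\alpha)$ in $(1,\infty)$. The sum exceeds one for every larger $\beta$. Moreover,*
$$
\frac{1+\sqrt{1+4\alpha^2}}2\le\beta^*(\alpha)\le\frac{\alpha+\sqrt{\alpha^2+4}}2 . \tag{3}
$$

In particular, $\beta^*(1)=(1+\sqrt5)/2$. We set $\beta^*(0)=1$, in agreement with (3). Numerically, $\beta^*(1/2)\approx1.24$.

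## 3. Convergence of the reweighting algorithm

The first result extends convergence up to and including the critical exponent.

**Theorem 1.** *Suppose that $\rho\in\mathcal C(\alpha,\beta^*(\alpha))$ for some $0<\alpha\le1$, or that $\rho(s)=cs^\beta$ with $c>0$ and $1<\beta<2$. Take any sample and penalty for which $\mathcal A_\rho$ is non-empty and compact. Then every minimization in (1) has a solution. For any $\Sigma_0>0$ and any choice of these solutions, the iterates remain in a compact set of positive definite matrices, and*
$$
L_\rho(\Sigma_k)\longrightarrow\min L_\rho .
$$
*Every accumulation point lies in $\mathcal A_\rho$. If the minimizer is unique, $\Sigma_k$ converges to it.*

The proof compares each iterate with all its predecessors, giving weight $\mu_j$ to the one $j$ steps back. For a sequence $(t_k)$, write $\bar t_k=\sum_{j\ge1}\mu_jt_{k-j}$. The comparison reduces to the following scalar inequality, in which $x_+=\max(x,0)$.

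**Lemma 2.** *Let $0<\alpha\le1$ and $\beta=\beta^*(\alpha)$. Let $T:\mathbb R\to\mathbb R$ have $T(0)=0$ and all difference quotients in $[-a,b]$. If the real sequence $(t_k)_{k\in\mathbb Z}$ vanishes for all sufficiently negative $k$, then for every $N$,*
$$
\sum_{k\le N}\{\bar t_k-T(t_{k-1})\}_+\le\sum_{k<N}\{t_k-T(t_{k-1})\}_+ . \tag{4}
$$

- *Remark 1.* The convergence in Theorem 1 need not be monotone, so it does not follow from a majorization-minimization argument. Take $p=n=1$, $\Pi=0$ and $\rho(s)=(1+s^\beta)^{\alpha/\beta}$, with $1<\beta\le\beta^*(\alpha)$. In terms of $s=x_1^2/\Sigma$, the update is $s_1=1/u(s_0)$, and the objective is $\rho(s)-\log s$ plus a constant. As $s_0\to0$, one step raises it from order $\log(1/s_0)$ to order $s_0^{-\alpha(\beta-1)}$.

## 4. Periodic orbits above the critical exponent

Let $y(\Sigma)$ be the vector of logarithms of the eigenvalues of $\Sigma$, in non-increasing order. The Riemannian penalty is $\|y(\Sigma)\|_2^2$. The elasso penalties of Tyler and Yi (2020) have the form $\langle w,y(\Sigma)\rangle$ with $w_1\ge\dots\ge w_p$. Our counterexamples use only these ingredients:
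$$
\Pi(\Sigma)=c_0\|y(\Sigma)\|_2^2+\max_{1\le h\le H}\{\langle w^{(h)},y(\Sigma)\rangle+c_h\}, \tag{5}
$$
where $c_0>0$ and each $w^{(h)}$ is non-increasing. Such a penalty is orthogonally invariant and strictly g-convex, and its sublevel sets are compact.

**Theorem 2.** *Let $0\le\alpha\le1$, $\beta>\beta^*(\alpha)$ and $\eta>0$. Let $\rho$ be any g-convex loss with*
$$
\lim_{s\to0}\frac{\log\psi(s)}{\log s}=\beta,\qquad \lim_{s\to\infty}\frac{\log\psi(s)}{\log s}=\alpha. \tag{6}
$$
*There exist $p$, $n$, a sample and a penalty of the form (5) with the following properties.*

1. *The objective $L_\rho$ and every subproblem in (1) have unique minimizers.*
2. *Algorithm (1) has a non-constant periodic orbit. Every initial value in some neighborhood of the orbit lands on it after one step.*
3. *For these initial values and all sufficiently nearby samples, the iterates do not converge and stay bounded away from the minimizer of $L_\rho$.*

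The penalty is fitted to the periodic configuration supplied by the next lemma.

**Lemma 3.** *Under the assumptions of Theorem 2, there are integers $P\ge2$ and $d\ge1$ and vectors $t_k\in\mathbb R^d$, indexed modulo $P$, such that*
$$
\langle g_k,t_l-t_k\rangle>0\quad(l\not\equiv k),\qquad\text{where } g_{k,i}=e^{t_{k,i}}u(e^{t_{k-1,i}}). \tag{7}
$$

The two theorems give exact answers for individual losses.

**Example 1.** For $0<\alpha\le1<\beta$, let $\rho(s)=(1+s^\beta)^{\alpha/\beta}$. The logarithmic slope of its score is $(\beta+\alpha s^\beta)/(1+s^\beta)$. Hence $\rho$ belongs to $\mathcal C(\alpha,\beta)$ and satisfies (6). The conclusion of Theorem 1 therefore holds for this loss if and only if $\beta\le\beta^*(\alpha)$. For the convex loss $(1+s^\beta)^{1/\beta}$, the condition is
$$
\beta\le\frac{1+\sqrt5}{2}.
$$

**Example 2.** Up to rescaling $s$, the generalized $t$ distributions have loss $\rho(s)=K\log(1+s^\beta)$. The score is bounded, and (6) holds with $\alpha=0$. The theorem of Yi and Tyler applies when $\beta\le1$, and Theorem 2 gives a periodic orbit for every $\beta>1$.

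For $K=1$ and $\beta=2$, condition (7) can be checked by hand with $P=3$. As the coordinate sequences of $e^{t_k}$, take each of the three cyclic shifts of $(1,10^4,10^6)$ once, and each cyclic shift of $(1,10^{-6},10^{-8})$ with multiplicity $8\cdot10^9$. In units of $\log10$, and to the nearest integer, the inner product in (7) is $18800-16960$ for $l=k+1$ and $-40400+46720$ for $l=k+2$. Both values are positive.

- *Remark 2.* When $\alpha>0$ and $\beta^*(\alpha)<\beta<2$, the failure in Example 1 is caused by the penalty. If $e^{-\delta}\Sigma\le\Sigma'\le e^\delta\Sigma$, the same relation holds between $M(\Sigma)$ and $M(\Sigma')$ with $\delta$ multiplied by $\max(a,b)<1$. This is the contraction argument of Sra and Hosseini (2015), and it shows that the unpenalized algorithm converges for every spanning sample.

- *Remark 3.* Fast growth alone does not cause the failure, since Theorem 1 covers pure powers with any exponent $\beta<2$. That range is also exact. For $p=n=1$ and $\Pi=0$, a pure power gives the update $\log s_{k+1}=(1-\beta)\log s_k+\text{const}$.

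## 5. Concluding remarks

For $0\le\alpha\le1$, the reweighting algorithm has a convergence guarantee over the whole class $\mathcal C(\alpha,\beta)$, for all samples and finite g-convex penalties with a non-empty compact solution set, exactly when $\beta\le\beta^*(\alpha)$. A positive lower exponent thus permits some increase in the weight function. For bounded scores, no positive rate of increase can be allowed uniformly.

The counterexamples are worst cases. Their dimensions and sample sizes are very large, and the penalty is built for the given loss. We have not determined the threshold in a fixed dimension or for a fixed penalty, such as the Riemannian penalty alone. For classes with $1<\alpha<\beta$, Theorem 1 shows that $\beta\le(1+\sqrt5)/2$ suffices, but we do not claim that this is sharp.

## Appendix A. Geodesic convexity

Any two positive definite matrices can be written as $BB^{\mathrm T}$ and $Be^{\Delta}B^{\mathrm T}$ with $\Delta$ diagonal. The geodesic joining them is $Be^{w\Delta}B^{\mathrm T}$, $0\le w\le1$, and a function is g-convex if it is convex along all such paths. Along a geodesic, $\log\det\Sigma$ is affine. The function
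$$
t_i(\Sigma)=\log(x_i^{\mathrm T}\Sigma^{-1}x_i)
$$
is the logarithm of a sum of exponentials in $w$, and so is g-convex. The partial sums $y_1(\Sigma)+\dots+y_j(\Sigma)$ are g-convex (Sra and Hosseini, 2015). The squared geodesic distance $\|y(\Sigma)\|_2^2$ from the identity is strictly g-convex (Bhatia, 2007, Chapter 6). These facts give the properties claimed for (5).

If a lower semicontinuous g-convex function has a non-empty compact set of minimizers, then all its sublevel sets are compact. Indeed, on a large geodesic sphere about a minimizer it exceeds its minimum by a positive amount, and convexity forces at least linear growth outside that sphere.

**Lemma 4.** *Let $R_1,\dots,R_n$ be differentiable and non-decreasing on $\mathbb R$. If $\Sigma'$ minimizes $\operatorname{ave}R_i(t_i(\Sigma))+F(\Sigma)$, then for all $\Sigma>0$,*
$$
F(\Sigma')-F(\Sigma)\le\operatorname{ave}\big[R_i'(t_i(\Sigma'))\{t_i(\Sigma)-t_i(\Sigma')\}\big].
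$$

*Proof.* We may assume $F(\Sigma)<\infty$. The function
$$
w\mapsto\operatorname{ave}R_i\{(1-w)t_i(\Sigma')+wt_i(\Sigma)\}+(1-w)F(\Sigma')+wF(\Sigma)
$$
bounds the objective from above along the geodesic from $\Sigma'$ to $\Sigma$, with equality at $w=0$. Its derivative at zero is therefore non-negative. $\square$

## Appendix B. Proofs

Put $\tau_0=-a$ and $\tau_1=1$. For $0<b<1$, continue the sequence by
$$
b\tau_{j+1}=\tau_j+r,\qquad\text{that is,}\qquad \tau_j=(\beta b^{1-j}-r)/\alpha\quad(j\ge0). \tag{8}
$$
For $j\ge2$, definition (2) gives $\mu_{j+1}/\mu_j=r(1-1/\tau_j)=a+\tau_{j-1}/\tau_j$. Induction, starting from $a+b=\mu_2/a$, then yields
$$
\sum_{j=1}^l\mu_j\tau_j-\tau_0=\frac{\mu_{l+1}}a\,\tau_l\qquad(l\ge1). \tag{9}
$$

Suppose in addition that $\sum_j\mu_j=1$. Consider the linear functional
$$
(\xi_0,\dots,\xi_l)\mapsto \frac{\mu_{l+1}}a\xi_l+\xi_0-\sum_{j=1}^l\mu_j\xi_j .
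$$
It vanishes at $(\tau_j)_j$ and is non-negative at $(1,\dots,1)$. By (8), it is non-negative at $(b^{-j})_j$. For $h\ge0$, the sequence $(\tau_{h+j})_j$ is $(\tau_j)_j$ plus a non-negative multiple of $(b^{-j})_j$, so the functional is non-negative there too. Since $\mu_1=b$, we obtain, for $l\ge1$ and $h\ge0$,
$$
\sum_{j=2}^l\mu_jb^{l-j}\le\frac{\mu_{l+1}}a,\qquad
\sum_{j=1}^l\mu_j\tau_{h+j}-\tau_h\le\frac{\mu_{l+1}}a\,\tau_{h+l}. \tag{10}
$$

### *Proof of Lemma 1*

Since $r/\beta=1-\alpha/\beta$, the $i$th factor of the product in (2) lies in $[1-b^i,1]$ and is non-decreasing in $\beta$. Hence, for $j\ge2$, $\mu_j$ is strictly increasing in $\beta$, and
$$
c\,ar^{j-1}\le\mu_j\le ar^{j-1},\qquad c=\prod_{i\ge1}(1-b^i)>0.
$$
The sum $\sum_j\mu_j$ therefore increases continuously from $b$ to infinity on $1<\beta<1+\alpha$, and is infinite for larger $\beta$. This proves the first two assertions.

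If $\alpha=1$, then $\mu_j=a^j$ for $j\ge2$. The equation becomes $a^2=1-a$, which gives (3).

If $\alpha<1$, then at the root $\alpha=\sum_{j\ge2}\mu_j\le ar/(1-r)$. This is equivalent to $\beta(\beta-1)\ge\alpha^2$. Summing the first inequality in (10) over $l\ge2$ gives $1\le(\alpha-ar)/a$, which is equivalent to $\beta(\beta-\alpha)\le1$. These two inequalities give (3). $\square$

### *Proof of Lemma 2*

It suffices to treat $\alpha<1$. By (3), $\beta^*(\alpha)$ and each $\mu_j$ are continuous at $\alpha=1$. The case $\alpha=1$ thus follows by multiplying $T$ by $\{\beta^*(\alpha)-1\}/\{\beta^*(1)-1\}$ and letting $\alpha\uparrow1$ in the finite sums (4). We may also assume that $t_k=0$ for $k\ge N$.

Write
$$
T(x)=bx-rf(x),\qquad e_k=t_k-T(t_{k-1}),\qquad e_k'=\bar t_k-T(t_{k-1}).
$$
The function $f$ is non-decreasing and 1-Lipschitz, with $f(0)=0$.

*Step 1: a family of comparison sequences.* For $v=(v_0,v_1,\dots)$ and $l\ge1$, put $Q_l(v)=\sum_{j=1}^l\mu_jv_{l-j}-v_l$. Let $\mathcal V$ be the set of absolutely summable $v$ with
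$$
v_0=1,\qquad 0\le Q_l(v)\le\mu_{l+1}/a\quad(l\ge1).
$$
Since $\sum_j\mu_j=1$, every $v\in\mathcal V$ satisfies $\sum_{l\ge1}Q_l(v)=1$. By (10), the sequence $G=(1,b,b^2,\dots)$ belongs to $\mathcal V$. We claim that if $v\in\mathcal V$ and $\nu\ge1$, then
$$
v'=\tau_\nu^{-1}(\tau_\nu,\dots,\tau_1,-av_0,-av_1,\dots)\in\mathcal V. \tag{11}
$$

For $l\le\nu$ we have $\tau_\nu Q_l(v')=\sum_{j=1}^l\mu_j\tau_{\nu-l+j}-\tau_{\nu-l}$. This is at least $b\tau_{\nu-l+1}-\tau_{\nu-l}=r$. By (10), it is at most $\tau_\nu\mu_{l+1}/a$.

For $l=\nu+i$ with $i\ge1$,
$$
\tau_\nu Q_l(v')=\sum_{j=1}^\nu\mu_{i+j}\tau_j-aQ_i(v).
$$
This is non-negative because $aQ_i(v)\le\mu_{i+1}$. It is at most $\tau_\nu\mu_{l+1}/a$ by the first inequality in (10), because $Q_i(v)\ge0$ and $\tau_j\le b^{\nu-j}\tau_\nu$. This proves (11).

*Step 2: rewriting the left side of (4).* Let $\chi_l=1$ if $l\le N$ and $e_l'>0$, and let $\chi_l=0$ otherwise. Define the linear functionals $\pi_k(v)=\sum_{l\ge1}\chi_{k+l}Q_l(v)$. They map $\mathcal V$ into $[0,1]$ and vanish for $k\ge N$. Put
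$$
\pi_k^\circ=\pi_k(G),\qquad q_k^{\pm}=\sup_{v\in\mathcal V}\pm\{\pi_k(v)-\pi_k^\circ\}\ge0,\qquad \gamma_k=r(\chi_{k+1}-\pi^\circ_{k+1}).
$$
We have $t_l=\sum_{k\le l}\{e_k-rf(t_{k-1})\}b^{l-k}$, and hence
$$
e'_l=rf(t_{l-1})+\sum_{k<l}\{e_k-rf(t_{k-1})\}Q_{l-k}(G).
$$
Multiplying by $\chi_l$ and summing gives
$$
\sum_{l\le N}(e'_l)_+=\sum_k\pi_k^\circ e_k+\sum_k\gamma_kf(t_k). \tag{12}
$$

Let $S$ denote the right shift. If $v_0=1$ and $l\ge1$, then $\pi_k(S^lv)=\pi_{k+l}(v)-\chi_{k+l}$. By (8), the sequence in (11) satisfies
$$
\tau_\nu(v'-G)=-r\sum_{l=1}^\nu S^lG-aS^\nu(v-G).
$$
Applying $\pi_k$ gives
$$
\tau_\nu\{\pi_k(v')-\pi_k^\circ\}=\sum_{l=k}^{k+\nu-1}\gamma_l-a\{\pi_{k+\nu}(v)-\pi^\circ_{k+\nu}\}.
$$
Taking suprema over $v\in\mathcal V$, for either sign,
$$
\pm\sum_{l=k}^{k+\nu-1}\gamma_l+aq^{\mp}_{k+\nu}\le\tau_\nu q_k^{\pm}. \tag{13}
$$

*Step 3: a run of positive terms.* Suppose $t_i,\dots,t_j>0$. We show that
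$$
\sum_{l=i}^j\gamma_lf(t_l)+aq^-_{j+1}f(t_j)\le q_i^+t_i+\sum_{l=i+1}^jq_l^+(e_l)_+ . \tag{14}
$$
Let $\tilde\gamma_l=\gamma_l$ for $l<j$, and let $\tilde\gamma_j=\gamma_j+aq_{j+1}^-$. By (13), the sum of $\tilde\gamma_l$ over any subinterval of $[i,j]$ with first index $k$ and length $\nu$ is at most $\tau_\nu q_k^+$.

Working backwards from $k=j$, we construct step functions $\nu_k:(0,t_k]\to\{1,\dots,j-k+1\}$ such that
$$
X_k(y):=\int_y^{t_k}\tau_{\nu_k(x)}\,df(x)\le t_k-y\qquad(0\le y\le t_k). \tag{15}
$$
Take $\nu_j\equiv1$, for which (15) is the Lipschitz property of $f$. Given $\nu_k$ with $k>i$, let $c$ be the least $y\in[0,t_k]$ with $X_k(y)\le(e_k)_+$. If $c>0$, then $X_k(c)=(e_k)_+$, so (15) gives $c\le t_k-e_k=T(t_{k-1})\le t_{k-1}$. In all cases we may therefore define
$$
\nu_{k-1}=\nu_k+1\ \text{ on }(0,c],\qquad \nu_{k-1}=1\ \text{ on }(c,t_{k-1}].
$$
For $y\ge c$, (15) at $k-1$ again follows from the Lipschitz property. For $y<c$, (8) and $b\le r$ give
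$$
\begin{aligned}
bX_{k-1}(y)&\le X_k(y)-(e_k)_++r\{f(t_{k-1})-f(y)\}\\
&\le T(t_{k-1})-y+rf(t_{k-1})=bt_{k-1}-y\le b(t_{k-1}-y).
\end{aligned}
$$
This completes the construction.

Now set
$$
W_k=\int_0^{t_k}\ \sum_{l=k}^{k+\nu_k(x)-1}\tilde\gamma_l\ df(x).
$$
The part of this integral over $(c,t_k]$ is at most $q_k^+X_k(c)\le q_k^+(e_k)_+$. Consequently,
$$
W_{k-1}\ge\tilde\gamma_{k-1}f(t_{k-1})+W_k-q_k^+(e_k)_+ .
$$
Also $W_j=\tilde\gamma_jf(t_j)$ and $W_i\le q_i^+X_i(0)\le q_i^+t_i$. Together these give (14).

*Step 4: summing over runs.* Let $[i,j]$ be a maximal run of positive terms. Then $t_{i-1}\le f(t_{i-1})\le0$, so
$$
t_i=e_i+bt_{i-1}-rf(t_{i-1})\le e_i+a|f(t_{i-1})|.
$$
Thus (14) yields the upper-sign case of
$$
\sum_{l=i}^j\gamma_lf(t_l)\le\sum_{l=i}^jq_l^{\pm}(\pm e_l)_++aq_i^{\pm}|f(t_{i-1})|-aq_{j+1}^{\mp}|f(t_j)| .
$$
The lower-sign case holds for maximal runs of negative terms. It follows from the same argument applied to $-t$, $-T(-\,\cdot)$ and $-\gamma$, using the lower signs in (13).

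Sum over all runs. The term containing $f(t_{i-1})$ either vanishes or is canceled by the last term of the preceding run. By (12),
$$
\sum_{l\le N}(e'_l)_+\le\sum_k\big\{(\pi_k^\circ+q_k^+)(e_k)_+-(\pi_k^\circ-q_k^-)(-e_k)_+\big\}.
$$
The coefficients $\pi_k^\circ\pm q_k^\pm$ lie in $[0,1]$ and vanish for $k\ge N$. This proves (4). $\square$

### *Proof of Theorem 1*

*Step 1: the subproblems.* Fix $\hat\Sigma\in\mathcal A_\rho$, and put $\hat t_i=t_i(\hat\Sigma)$ and $\hat z_i=\hat t_i+\phi(\hat t_i)$. Lemma 4 with $R_i(t)=\rho(e^t)$ shows that
$$
D(\Sigma):=F(\Sigma)-F(\hat\Sigma)+\operatorname{ave}\big[e^{\hat z_i}\{t_i(\Sigma)-\hat t_i\}\big]\ge0.
$$
On any set where $D$ and all the $t_i$ are bounded, $L_\rho$ is bounded. Such a set is relatively compact by Appendix A. Up to a constant, the subproblem with weights $w_i>0$ has objective
$$
D(\Sigma)+\operatorname{ave}\{w_ie^{t_i(\Sigma)}-e^{\hat z_i}t_i(\Sigma)\}. \tag{16}
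$$
This function is lower semicontinuous, and $D$ and the $t_i$ are bounded on its sublevel sets. It therefore attains its minimum.

*Step 2: an inequality for each observation.* Discarding the initial value, assume $F(\Sigma_0)<\infty$. Set $\Sigma_k=\hat\Sigma$ for $k<0$. Use the weights (2) at $\beta=\beta^*(\alpha)$. In the case of a pure power, use instead $\mu_1=2-\beta$, $\mu_2=\beta-1$ and $\mu_j=0$ for $j>2$.

From now on we suppress the observation index, and write $t_k$ for $t_i(\Sigma_k)$. Define
$$
z_k=t_k+\phi(t_{k-1}),\qquad z_k'=\bar t_k+\phi(t_{k-1}),\qquad E(z)=e^z-e^{\hat z}-e^{\hat z}(z-\hat z).
$$
We claim that
$$
\sum_{k=1}^NE(z'_k)\le\sum_{k=0}^{N-1}E(z_k). \tag{17}
$$
For a pure power, $\phi(t)=(\beta-1)t+\text{const}$. Hence $z'_k=z_{k-1}$, and (17) is an identity.

Otherwise, fix $\theta\ge\hat z$. Since $\alpha>0$, there is a $t^*\ge\hat t$ with $t^*+\phi(t^*)=\theta$. Apply Lemma 2 to $T(x)=\phi(t^*)-\phi(t^*+x)$ and to the sequence which equals $t_k-t^*$ for $k\ge-J$ and vanishes for $k<-J$. The quantity in braces on the right of (4) is $\hat t-t^*\le0$ at $k=-J$. For $k>-J$ it is $z_k-\theta$, which is non-positive when $k<0$. Letting $J\to\infty$ gives
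$$
\sum_{k=1}^N(z'_k-\theta)_+\le\sum_{k=0}^{N-1}(z_k-\theta)_+ .
$$
For $\theta\le\hat z$, reversing signs gives the same inequality for $(\theta-z)_+$. Now (17) follows from
$$
E(z)=\int_{\hat z}^\infty(z-\theta)_+e^\theta\,d\theta+\int_{-\infty}^{\hat z}(\theta-z)_+e^\theta\,d\theta .
$$

*Step 3: compactness.* For $k\ge1$, Lemma 4 applied to the subproblem defining $\Sigma_k$ gives
$$
F(\Sigma_k)-F(\Sigma_l)\le\operatorname{ave}\{e^{z_k}(t_l-t_k)\}\qquad(l\in\mathbb Z). \tag{18}
$$
Put $D_k=D(\Sigma_k)$. Averaging (18) over $l=k-j$ with weights $\mu_j$, we obtain
$$
D_k-\sum_j\mu_jD_{k-j}\le\operatorname{ave}\{E'(z_k)(z'_k-z_k)\}=\operatorname{ave}\{E(z'_k)-E(z_k)-B_k\},
$$
where $B_k=e^{z'_k}-e^{z_k}-e^{z_k}(z'_k-z_k)\ge0$. Sum over $1\le k\le N$. Using (17), $D_k\ge0$, and $D_k=0$ for $k<0$, we find
$$
D_N+\operatorname{ave}E(z_N)+\sum_{k=1}^N\operatorname{ave}B_k\le D_0+\operatorname{ave}E(z_0).
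$$
Hence $D_k$ and $z_k$ are bounded. Also $B_k\to0$, which then forces $t_k-\bar t_k=z_k-z_k'\to0$. The function $\phi$ has Lipschitz constant less than one, so $t_k=z_k-\phi(t_{k-1})$ is bounded too. By Step 1, the iterates lie in a compact set.

*Step 4: convergence.* The bounded sequence $\delta_k=t_k-t_{k-1}$ satisfies $\delta_k-\sum_j\mu_j\delta_{k-j}\to0$. Take a subsequence along which $\delta_k\to\delta:=\limsup_k\delta_k$. Along it, $\delta_{k-j}\to\delta$ whenever $\mu_j>0$, since otherwise the weighted average could not tend to $\delta$. Repeating this argument if necessary, $\delta_{k-j}\to\delta$ for every $j\ge2$. Thus $t_{k-2}-t_{k-2-J}\to J\delta$ for each $J$, and boundedness gives $\delta=0$. The same argument applies to the lower limit, so $t_k-t_{k-1}\to0$.

Finally, convexity of $t\mapsto\rho(e^t)$ and (18) with $l=-1$ give
$$
0\le L_\rho(\Sigma_k)-L_\rho(\hat\Sigma)\le\operatorname{ave}\big[e^{t_k}\{e^{\phi(t_k)}-e^{\phi(t_{k-1})}\}(t_k-\hat t)\big]\longrightarrow0.
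$$
The remaining assertions follow from compactness and lower semicontinuity. $\square$

### *Proof of Lemma 3*

By (6), $\phi(Rt)/R\to\phi_\infty(t):=\min(at,-bt)$ for each $t$ as $R\to\infty$. We first construct scalar periodic sequences for this limiting function.

If $\alpha>0$, Lemma 1 gives a $J\ge2$ with $\bar\mu:=\sum_{j=2}^J\mu_j>\alpha$. If $\alpha=0$, take $J=2$ and $\bar\mu=\mu_2=ar$. Put $b_P=b+b^2+\dots+b^{P-J}$. As $P\to\infty$, $a+\beta b_P$ tends to $r/\alpha$, which is read as infinity when $\alpha=0$. We may therefore fix $P\ge J+2$ with
$$
\bar\mu\,(a+\beta b_P)>r. \tag{19}
$$

*Step 1: the patterns.* Define $P$-periodic real sequences $t^{(1)},\dots,t^{(J)}$ as follows. In each case write $z_k=t_k+\phi_\infty(t_{k-1})$.

- For $m=1$, let $t_{-1}=0$ and $t_k=1+b+\dots+b^k$ for $0\le k\le P-2$. Then $z_k=1$, except that $z_{-1}\le0$.
- For $m=2$, and for $m\ge3$ when $b>0$, let $t_{-j}=\tau_j-1$ for $0\le j<m$. Let $t_{-m}=-1-\tau_{m-1}/a$, and let all other terms equal $-1$. By (8), $z_k=-\beta$, except that $z_{-m}$ and $z_1$ are smaller.
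- For $m\ge3$ when $b=0$, let $t_{-m}=-1/a$ and $t_{1-m}=1$, with all other terms zero. Then $z_k=0$, except that $z_{-m}<0$.

In every pattern, $z_k$ is maximal at $k=0$ and strictly smaller at some index $k^*$.

*Step 2: mixing the patterns.* We claim that there are $\omega_m\ge0$ with
$$
\sum_{m=1}^J\omega_m\big(t^{(m)}_{-j}-t_0^{(m)}\big)>0\qquad(1\le j<P). \tag{20}
$$
If not, the minimax theorem for matrix games gives a probability vector $(\lambda_1,\dots,\lambda_{P-1})$ with $\sum_j\lambda_j(t_{-j}^{(m)}-t_0^{(m)})\le0$ for all $m$. Put $\bar\lambda=\sum_{j=2}^J\lambda_j$. The three types of pattern give, respectively,
$$
\lambda_1\ge b_P\bar\lambda,\qquad
\frac{\tau_{m-1}}a\lambda_m\ge a+\sum_{j=1}^{m-1}\lambda_j\tau_j,\qquad
\lambda_m\ge a\lambda_{m-1}.
$$
The last two inequalities imply, by induction, that $\lambda_m\ge\mu_m(a+\lambda_1)/r$ for $2\le m\le J$. The case $m=2$ uses $\mu_2=ar$. The inductive step uses (9) when $0<b<1$, and $\mu_m=a^m$ when $b=0$.

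Hence $\bar\lambda>0$. Since $\lambda_1+\bar\lambda\le1$,
$$
r\bar\lambda\ge\bar\mu(a+\lambda_1)\ge\bar\mu(a\bar\lambda+\beta\lambda_1)\ge\bar\mu(a+\beta b_P)\bar\lambda .
$$
This contradicts (19), and so (20) holds. Because its inequalities are strict, we may take all $\omega_m>0$.

*Step 3: returning to the given loss.* Perturb each pattern as follows. Keep $t_{k^*}$ fixed. Recompute the next $P-1$ terms so that $z_0$ increases slightly and the other $z_k$, $k\not\equiv k^*$, are unchanged. By continuity, for a small enough increase (20) persists and $z_0$ is the unique maximum within a period.

Put $g_k^{(m)}=\exp\{Rt_k^{(m)}+\phi(Rt_{k-1}^{(m)})\}$. As $R\to\infty$, $g^{(m)}_k/g_0^{(m)}\to0$ for $k\not\equiv0$. For large $R$, (20) therefore gives
$$
\sum_mN_m\sum_{k=0}^{P-1}g_k^{(m)}\big(t^{(m)}_{k+j}-t_k^{(m)}\big)>0\qquad(j\not\equiv0), \tag{21}
$$
where $N_m=\omega_m/g_0^{(m)}$. Fix such an $R$. After approximating the $N_m$ by rationals and clearing denominators, we may take them to be positive integers.

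Let the coordinates of the vector $t_k$ be $Rt^{(m)}_{k+h}$, for $1\le m\le J$ and $0\le h<P$, each repeated $N_m$ times. Then $\langle g_k,t_{k+j}-t_k\rangle$ is $R$ times the left side of (21), for every $k$. This proves (7). $\square$

### *Proof of Theorem 2*

Take $P$, $d$, $t_k$ and $g_k$ from Lemma 3.

*Step 1: the sample.* Let $K$ be a large integer and $C$ a large constant. Split the coordinates of $\mathbb R^p$, where $p=K+\dots+K^d$, into consecutive blocks of sizes $K,\dots,K^d$. Multiply each coordinate vector in block $i$ by $e^{-Ci/2}$, and include it $K^{d-i}$ times in the sample. Thus $n=dK^d$.

Let $y_k,h_k\in\mathbb R^p$ take the values $-Ci-t_{k,i}$ and $g_{k,i}/(dK^i)$, respectively, on block $i$. Choose $C$ and $K$ so that all these vectors decrease strictly from each block to the next. Put $\Sigma_k=\operatorname{diag}(e^{y_k})$. An observation $x$ in block $i$ has $x^{\mathrm T}\Sigma_k^{-1}x=e^{t_{k,i}}$. Hence, by (7),
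$$
\Sigma_k^{-1}M(\Sigma_{k-1})=\operatorname{diag}(h_k),\qquad
\langle h_k,y_l-y_k\rangle=-\frac1d\langle g_k,t_l-t_k\rangle<0\quad(l\not\equiv k). \tag{22}
$$
In particular, the $P$ matrices $\Sigma_k$ are distinct.

*Step 2: the penalty.* With $y=y(\Sigma)$, define
$$
F_0(\Sigma)=\max_k\big\{\langle h_k,y-y_k\rangle+\varepsilon\|y-y_k\|_1+\varepsilon\|y-y_k\|_2^2\big\}.
$$
For small $\varepsilon>0$, (22) gives $F_0(\Sigma_k)=0$ for every $k$.

Since $y$ is ordered and $y_k$ is constant on blocks, $\|y-y_k\|_1$ is the maximum of $\langle\sigma,y-y_k\rangle$ over the sign vectors $\sigma$ which are non-increasing within each block. Therefore $F_0-\log\det$ is $\varepsilon\|y\|_2^2$ plus a maximum of affine functions of $y$, with coefficient vectors
$$
h_k+\varepsilon\sigma-2\varepsilon y_k-(1,\dots,1).
$$
These vectors are non-increasing for small $\varepsilon$. Dividing by $\eta$ and adding a constant gives a non-negative penalty of the form (5), for which $F=F_0+\text{const}$.

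The function $F_0$ is strictly g-convex and has compact sublevel sets. The trace term in (1) is non-negative, and $\rho$ is bounded below by (6). Part 1 follows, for this or any other sample.

*Step 3: the orbit.* Every $M(\Sigma)$ is diagonal, because the observations lie on the coordinate axes. Let $h'$ be the diagonal of $\Sigma_k^{-1}M(\Sigma)$, sorted into non-increasing order within each block. By (22), there is a compact neighborhood $U_{k-1}$ of $\Sigma_{k-1}$ on which $\|h'-h_k\|_\infty\le\varepsilon$ and the ordered eigenvalues of $M(\Sigma)$ are $h'_je^{y_{k,j}}$. Choose these neighborhoods to be disjoint.

Let $\Sigma\in U_{k-1}$, let $\Sigma'>0$, and put $y=y(\Sigma')$. The trace of a product of two symmetric matrices is at least the inner product of their oppositely ordered eigenvalues. Also $F_0(\Sigma')\ge\langle h',y-y_k\rangle$. Thus
$$
\operatorname{tr}\{\Sigma'^{-1}M(\Sigma)\}+F_0(\Sigma')\ge\sum_jh'_j\big\{e^{y_{k,j}-y_j}+y_j-y_{k,j}\big\}\ge\sum_jh_j' .
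$$
Equality holds at $\Sigma'=\Sigma_k$. The update therefore maps all of $U_{k-1}$ to $\Sigma_k$, which proves part 2.

*Step 4: nearby samples.* The subproblem objective is jointly continuous in its argument, the current iterate and the sample. Its minimizer is unique and, since the objective dominates $F$, locally stays in a compact set. The update is therefore jointly continuous in the current iterate and the sample. By compactness, it maps each $U_{k-1}$ into $U_k$ for all sufficiently nearby samples.

The iterates then visit these disjoint compact sets cyclically, so they do not converge. None of the sets can contain a fixed point of the update. But (16), with $w_i=u(e^{\hat t_i})$, shows that the minimizer of $L_\rho$ is a fixed point. It therefore lies outside $\bigcup_kU_k$, which proves part 3. $\square$
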